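# Restricted Robust Deviation Is Polynomially Solvable over Every Matroid When the Budget Is Fixed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of a matroid basis with minimum worst-case regret when profits lie in intervals and at most $r$ of them fall below their upper bounds. This is the $r$-restricted robust deviation problem of Yaman, Karaşan and Pınar. We solve it exactly over every matroid with $O(n^{r+1})$ runs of the greedy algorithm, hence in polynomial time for fixed $r$. The exponent is nearly optimal: $\Omega(n^{r-1})$ independence queries are necessary, and the spanning tree case is W[1]-hard in $r$. For arbitrary $r$, we reduce the problem to at most $n^2+1$ ordinary interval regret problems, by an identity that characterizes matroids among families of sets of equal size. We then classify all minor-closed classes of graphs, of flow networks, and of matroids represented over a fixed finite field. The problem is polynomial if the class excludes a planar graph, and strongly NP-hard otherwise.

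**Key words.** Matroids, minmax regret, budgeted uncertainty, $r$-restricted robust deviation, gross substitutes, branch-width.

## 1 Introduction

This paper asks how far the tractability of restricted regret extends. Yaman, Karaşan and Pınar [26] proposed minimizing the maximum regret over those scenarios in which at most $r$ profits drop below their upper bounds. They gave an $O(n^3)$ algorithm for selecting $p$ out of $n$ items, that is, for a uniform matroid. Their model was the theorem of Bertsimas and Sim [5], by which a budget of this kind preserves the tractability of every 0–1 problem under the absolute robustness criterion.

Exact results for regret are much scarcer. Without a budget, selection is polynomial [3, 7], as are global minimum cut [1] and certain instances close to trivial ones [8]. The spanning tree problem is NP-hard [2, 4]. It has a 2-approximation [18], but no approximation scheme unless P = NP [19, 20]. With a budget, the most general exact polynomial algorithm we know of is that of Goerigk and Hartisch [13] for partition matroids.

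It is noted in [26] that the restricted spanning tree problem inherits NP-hardness from the unrestricted one. That argument needs a budget that grows with the instance. It leaves open what happens for small budgets, and which matroids remain tractable for large ones. Our results are the following.

1. **Fixed budgets.** The restricted problem is polynomial over every matroid for each fixed $r$ (Theorem 2). Thus a fixed budget removes the NP-hardness of minmax regret spanning tree. The number of independence queries is optimal up to an additive constant in the exponent (Theorem 3). For spanning trees the exponent cannot be $o(r/\log r)$ under the Exponential Time Hypothesis (Theorem 4).

2. **A Bertsimas–Sim identity for regret.** Over a matroid, the restricted problem reduces exactly to unrestricted problems with shortened intervals. The identity behind this reduction fails for every other family of sets of equal size (Theorem 1).

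3. **Arbitrary budgets.** On minor-closed classes of graphs, of flow networks, and of matroids represented over a fixed finite field, planar graphs are the only obstruction to polynomial solvability (Theorem 6). The matroids treated in [3, 7, 13, 26] correspond to networks without arcs.

The proofs rest on the observation that the adversary's payoff, as a function of the set of lowered profits, has the gross substitutes property. A worst scenario can therefore be recognized by tests that involve one further item at a time. Once that scenario is guessed, the regret problem becomes a deterministic problem on the items that pass the tests.

Section 2 gives the definitions and Section 3 the structural results. Sections 4 and 5 treat fixed and arbitrary budgets, and Section 6 concludes.

## 2 Background

Let $N$ be a set of $n$ items and $F$ a nonempty family of subsets of $N$. Unless stated otherwise, $F$ is the family of bases of a matroid with rank function $\rho$ and rank $p\ge1$. We refer to Oxley [23] for standard facts about matroids. Graphs may have parallel edges.

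For $c\in\mathbb R^N$ write $c(X)=\sum_{i\in X}c_i$ and $\mathrm{opt}(c)=\max_{Y\in F}c(Y)$. The profit of item $i$ lies in an interval $[l_i,u_i]$ with rational endpoints and width $w_i=u_i-l_i\geq 0$. For an integer $1\le r\le n$, let $S(r)$ be the set of profit vectors in these intervals with $c_i<u_i$ for at most $r$ items.

**Definition 1** ([26]) The *$r$-restricted robust deviation* of $X\in F$ is
$$d^r_X=\max_{c\in S(r)}\big(\mathrm{opt}(c)-c(X)\big).$$
Problem *$r$-RRD* is to minimize $d^r_X$ over $F$. For $r=n$ we write $d_X$ and call the problem *RD*.

A change of sign gives the minimization version, in which at most $r$ costs rise above their lower bounds.

For $Z\subseteq N$, let $c^Z$ be equal to $l$ on $Z$ and to $u$ elsewhere. Define
$$g(Z)=\max_{Y\in F}\{u(Y)+w(Z\setminus Y)\}=\mathrm{opt}(c^Z)+w(Z),$$
$$h(A)=\max\{g(Z):Z\subseteq A,\ |Z|\le r\}.$$
The function $g$ is nondecreasing. Over a matroid, one run of the greedy algorithm evaluates it. The next statement is essentially Proposition 3 of [26].

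**Proposition 1** *For any family $F$ and any $X\in F$,*
$$d^r_X=h(X)-u(X),\qquad d_X=g(X)-u(X)=\mathrm{opt}(c^X)-l(X).$$

**Proof.** For fixed $Y$, the difference $c(Y)-c(X)$ is maximized over $S(r)$ by setting at most $r$ items of $X\setminus Y$ to their lower bounds. Its maximum is therefore the largest value of $u(Y)-u(X)+w(Z\setminus Y)$ over $Z\subseteq X$ with $|Z|\le r$. Maximizing over $Y$ gives the first formula. The second follows because $g$ is nondecreasing. □

In particular, $d_X^r=d_X$ whenever $r\ge p$.

For $\mu\ge0$ put $w^\mu_i=\max\{w_i-\mu,0\}$, as in [5]. Let $d_X(\mu)$ be the unrestricted deviation of $X$ for the shortened intervals $[u_i-w^\mu_i,u_i]$, and let $g_\mu(Z)=g(Z)-\mu|Z|$. Then
$$d_X(\mu)+u(X)=\max_{Y\in F}\{u(Y)+w^\mu(X\setminus Y)\}=\max_{Z\subseteq X}g_\mu(Z).\tag{1}$$
The first equality is Proposition 1. For the second, note that for fixed $Y$ a best choice of $Z$ is $\{i\in X\setminus Y:w_i>\mu\}$.

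## 3 Structural Results and Reformulation

Our first lemma says that $g_\mu$ is M$^\natural$-concave, or equivalently has the gross substitutes property. It is a variant of the known corresponding fact for weighted matroid rank functions. Lemma 2 states two standard consequences [14, 22]. We include the short proofs.

**Lemma 1** *Let $Z,Z'\subseteq N$, $i\in Z\setminus Z'$ and $\mu\ge0$. There is $J\subseteq Z'\setminus Z$ with $|J|\le1$ such that $Z_1=(Z-i)\cup J$ and $Z_2=(Z'+i)\setminus J$ satisfy*
$$g_\mu(Z)+g_\mu(Z')\le g_\mu(Z_1)+g_\mu(Z_2).$$

**Proof.** Since $|Z_1|+|Z_2|=|Z|+|Z'|$, we may take $\mu=0$. Let the bases $Y$ and $Y'$ attain $g(Z)$ and $g(Z')$. If $i\in Y$ or $i\notin Y'$, then $J=\emptyset$ and the same two bases give the inequality.

Otherwise $i\in Y'\setminus Y$. By symmetric basis exchange, there is $j\in Y\setminus Y'$ such that $Y_1=Y-j+i$ and $Y_2=Y'-i+j$ are bases. Clearly $u(Y_1)+u(Y_2)=u(Y)+u(Y')$. Put $J=\{j\}\cap(Z'\setminus Z)$ and compare
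$$w(Z\setminus Y)+w(Z'\setminus Y')\quad\text{with}\quad w(Z_1\setminus Y_1)+w(Z_2\setminus Y_2).$$
Item $i$ is counted once in each sum. Item $j$ is counted at most once in the first sum, and only if $j\in Z'$. In that case $j\in Z_1\setminus Y_1$, so it is also counted in the second. Every other item contributes equally to both sums. □

**Lemma 2** *Fix $A\subseteq N$ and $\mu\ge0$, and consider the maximizers of $g_\mu$ over the subsets of $A$.*

*a. Their cardinalities form an interval of integers.*

*b. A set $Z\subseteq A$ is a maximizer if no deletion, addition or swap of a single item within $A$ increases $g_\mu$.*

**Proof.** For part a, suppose that sizes $s\ge s'+2$ occur and no size between them does. Choose maximizers $Z,Z'$ of these sizes with $|Z\setminus Z'|$ minimum, and apply Lemma 1 to some $i\in Z\setminus Z'$. Both resulting sets are maximizers. If $J=\emptyset$, then $|Z_1|=s-1$. Otherwise $|Z_1|=s$ and $|Z_1\setminus Z'|<|Z\setminus Z'|$. Either case is a contradiction.

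For part b, choose a maximizer $Z'$ with $|Z\triangle Z'|$ minimum, and suppose $Z'\ne Z$. Apply Lemma 1 to an item of $Z\triangle Z'$, interchanging the roles of the two sets if necessary. One resulting set differs from $Z$ by a deletion, addition or swap, so its value is at most $g_\mu(Z)$. The other therefore has value at least $g_\mu(Z')$. It is closer to $Z$ than $Z'$ is, a contradiction. □

**Lemma 3** *If $|A|\ge r$, then for some $\mu\ge0$ the function $g_\mu$ has a maximizer over the subsets of $A$ with exactly $r$ items.*

**Proof.** Consider the set of $\mu\ge0$ for which some maximizer has at least $r$ items, and the set of $\mu\ge 0$ for which some maximizer has at most $r$ items. Both sets are closed, and together they cover $[0,\infty)$. The first contains $0$, where $A$ is a maximizer. The second contains all large $\mu$, where $\emptyset$ is a maximizer. Hence the two sets intersect, and Lemma 2a applies at a common point. □

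Let $\Lambda=\{0\}\cup\{u_j-l_i: i,j\in N,\ u_j>l_i\}$.

**Theorem 1** *a. If $F$ is the family of bases of a matroid, then for all $r$ and all $X\in F$,*
$$d^r_X=\min_{\mu\ge0}\{r\mu+d_X(\mu)\},\tag{2}$$
*and the minimum is attained in $\Lambda$. Hence $r$-RRD reduces to at most $n^2+1$ instances of RD over the same matroid.*

*b. Suppose that the members of $F$ have equal size but are not the bases of a matroid. Then there are intervals for which*
$$\min_{X\in F} d^1_X=0\qquad\text{and}\qquad \min_{X\in F,\ \mu\ge0}\{\mu+d_X(\mu)\}\ge \tfrac12 .$$

**Proof.** a. If $|Z|\le r$, then $g(Z)\le r\mu+g_\mu(Z)$. With (1), this gives $d_X^r\le r\mu+d_X(\mu)$ for every $\mu\ge0$. If $r\ge p$, equality holds at $\mu=0$. If $r<p$, it holds at the value of $\mu$ that Lemma 3 provides for $A=X$.

By Proposition 1, $d_X(\mu)$ is the regret of $X$ under the profits $\min\{u_i,l_i+\mu\}$ for $i\in X$ and $u_i$ for $i\notin X$. Between consecutive points of $\Lambda$, these profits are affine in $\mu$ and keep their order. The greedy basis is then fixed, so $d_X(\mu)$ is affine. Beyond the last point of $\Lambda$ it is constant. By continuity, the minimum in (2) is attained in $\Lambda$. The reduction follows by interchanging the minimizations over $X$ and over $\mu\in\Lambda$.

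b. By [12], a family of sets of equal size is the family of bases of a matroid if and only if every edge of the convex hull of its incidence vectors joins two sets that differ by a single swap. Hence there are adjacent $X,Y\in F$ with $|X\setminus Y|\ge2$. Choose a vector $a$ that is maximized over $F$ exactly by $X$ and $Y$, scaled so that all other members have value at most $a(X)-1$. Obtain $u$ from $a$ by adding $1$ at one item of $X\setminus Y$. Let $w$ be $1$ on $X\setminus Y$ and $0$ elsewhere.

Every $X'\ne X$ in $F$ has $u(X')\le u(X)-1$, with equality for $Y$. Thus $d^1_X=0$, and $d_{X'}(\mu)\ge1$ for all $X'\ne X$ and all $\mu$. Comparing $X$ with $Y$ gives
$$\mu+d_X(\mu)\ge\mu+\max\{0,\,2(1-\mu)-1\}\ge\tfrac12.\qquad\square$$

For uniform matroids, $\mu$ plays the role of the multiplier of the budget constraint in the formulation of [26].

## 4 Solvability Status for a Fixed Budget

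Theorem 1 alone does not give an efficient algorithm, since RD is NP-hard. We now use the fact that only $r$ items are lowered in a worst scenario.

### 4.1 An exact algorithm for every matroid

By the remark after Proposition 1, we may assume $r\le p$. For each set $Z$ of exactly $r$ items, define
$$\mu_Z=\min_{i\in Z}\{g(Z)-g(Z-i)\}\ge0 .$$
Let $C(Z)$ consist of $Z$ and all items $j\notin Z$ that satisfy
$$g(Z+j)\le g(Z)+\mu_Z\qquad\text{and}\qquad g(Z-i+j)\le g(Z)\quad\text{for all } i\in Z.\tag{3}$$

**Proposition 2** *a. If $A\subseteq C(Z)$, then $h(A)\le g(Z)$.*

*b. Every basis $X$ contains a set $Z$ of $r$ items with $X\subseteq C(Z)$ and $h(X)=g(Z)$.*

**Proof.** a. Put $\mu=\mu_Z$. By the definition of $\mu_Z$, no deletion from $Z$ increases $g_\mu$. By (3), no addition or swap within $C(Z)$ does. Lemma 2b shows that $Z$ maximizes $g_\mu$ over all subsets of $C(Z)$. Hence every $Z'\subseteq C(Z)$ with $|Z'|\le r$ satisfies
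$$g(Z')\le g_\mu(Z')+r\mu\le g_\mu(Z)+r\mu=g(Z).$$

b. Take $\mu$ and $Z$ from Lemma 3 with $A=X$. No deletion improves $Z$, so $\mu\le\mu_Z$. No addition or swap within $X$ improves it, so every $j\in X\setminus Z$ satisfies (3). Thus $Z\subseteq X\subseteq C(Z)$, and part a gives $h(X)=g(Z)$. □

**Theorem 2** *Over any matroid given by an independence oracle, $r$-RRD can be solved with $O(n^{r+1})$ runs of the greedy algorithm. This takes $O(n^{r+2})$ independence queries and $n^{r+O(1)}$ arithmetic operations.*

**Proof.** Tabulate $g$ on all sets of size $r-1$, $r$ and $r+1$, and form all the sets $C(Z)$. Whenever $C(Z)$ contains a basis, find a basis $X_Z\subseteq C(Z)$ of maximum $u$-weight by the greedy algorithm. Return the $X_Z$ for which $g(Z)-u(X_Z)$ is smallest.

By Propositions 1 and 2a, $d^r_{X_Z}\le g(Z)-u(X_Z)$ for each such $Z$. Now let $X$ be optimal and take $Z$ from Proposition 2b. Then $X_Z$ exists and
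$$g(Z)-u(X_Z)\le h(X)-u(X)=d^r_X .$$
So the returned basis is optimal. The bounds follow by counting the tabulated sets. □

### 4.2 The dependence on the budget

An exponent linear in $r$ is necessary even if the matroid differs from a uniform one in a single basis. Hiding one basis from an oracle algorithm is a classical device [17].

**Theorem 3** *Let $2\le r\le p$ and $n=2p$. Suppose that an algorithm solves $r$-RRD over every matroid on $n$ items with probability at least $2/3$. Then in the worst case it makes at least $\frac23\binom{p+r-1}{r-1}-1$ independence queries. For fixed $r$ this is $\Omega(n^{r-1})$.*

**Proof.** Put $s=r-1$, and split $N$ into sets $H$ and $K$ of sizes $p+s$ and $p-s$. Items of $H$ have the interval $[1-p,1]$, and items of $K$ have $[0,0]$. For $T\subseteq H$ with $|T|=s$, let $M_T$ have as its bases all $p$-subsets of $N$ except $H\setminus T$. This is a sparse paving matroid. We claim that $K\cup T$ is its unique optimal basis.

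Every basis $X$ contains at least $s$ items of $H$. If it contains more, choose $Z\subseteq X\cap H$ with $|Z|=r$. The set $H\setminus Z$ together with one item of $K$ is a basis. So $g(Z)\ge p-1+rp$, and $d^r_X\ge rp-1$.

Otherwise $X=K\cup T'$ with $T'\subseteq H$ and $|T'|=s$, and $d_X^r=g(T')-s$. If $T'\ne T$, the basis $H\setminus T'$ gives $d^r_X\ge rp-s$. If $T'=T$, every basis either meets $T$ or has $u$-weight at most $p-1$. Then $g(T)\le p-1+sp$, so $d^r_X\le rp-s-1$. This proves the claim.

The oracle of $M_T$ differs from that of the uniform matroid only on the set $H\setminus T$. Fix the random choices of an algorithm that makes at most $Q$ queries, and run it for at most $Q$ queries against the uniform oracle. It can succeed on $M_T$ only if this run queries $H\setminus T$ or outputs $K\cup T$. For uniformly random $T$, this has probability at most $(Q+1)/\binom{p+s}{s}$. □

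A similar bound holds for explicitly given graphs. We reduce from *Partitioned Subgraph Isomorphism*, in the following form. The input is a graph $P$ with $k$ nodes, $m$ edges and no isolated node, and a graph $H$ whose nodes are colored by the nodes of $P$. The colors at the ends of each edge of $H$ form an edge of $P$, called its *type*. The question is whether one can choose one edge of each type so that the chosen edges have exactly $k$ endpoints in total.

This problem is W[1]-hard in $m$ [9]. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $f(m)|H|^{o(m/\log m)}$ [21].

**Theorem 4** *For spanning trees, $r$-RRD is W[1]-hard with parameter $r$. Under ETH, it cannot be solved in time $f(r)\,n^{o(r/\log r)}$ for any function $f$. Both statements hold for integer data of polynomial magnitude.*

**Proof.** We may assume that every type occurs, that $H$ has no isolated node, and that $H$ has more than $m$ edges.

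We construct a graph $G$. For each edge $e$ of $H$ and each end $a$ of $e$, create three nodes $\alpha_{ea},\beta_{ea},\gamma_{ea}$. Divide the $\alpha$- and $\gamma$-nodes into $4m$ *classes* according to the letter, the type of $e$ and the color of $a$. Let $\nu$ be the number of nodes of $G$, and put $W=5\nu$ and $r=4m+1$. The edges are as follows.

| Kind | Edges | $u$ | $w$ |
|---|---|---|---|
| choice | all edges $\alpha_{ea}\beta_{ea}$ and $\beta_{ea}\gamma_{ea}$ | 2 | $W$ |
| penalty | $\gamma_{ea}\alpha_{e'a}$, where $e'$ follows $e$ in a fixed cyclic order of the edges at $a$ | 2 | $rW$ |
| penalty | a path through all $\alpha$- and $\gamma$-nodes | 1 | $rW$ |
| certain | a path through each class | 1 | 0 |
| certain | $\beta_{ea}\beta_{eb}$ for each edge $e=ab$ | 1 | 0 |
| certain | a path through all $\beta$-nodes | 0 | 0 |

The edges with $u=2$ form disjoint cycles, one for each node of $H$, which cover all nodes of $G$. The certain edges have $4m+1$ components, namely the classes and the set of $\beta$-nodes. Every spanning tree has $u$-weight between $0$ and $2\nu$. The graph stays connected after deleting one penalty edge. It also stays connected after deleting any $r$ choice edges, since there are at least $4m+4$ of them.

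It follows that a tree $X$ containing a penalty edge, or at least $r$ choice edges, has $d^r_X\ge rW-2\nu$. Any other tree consists of a maximal forest of certain edges and a set $T$ with exactly one choice edge at each class. Conversely, any such forest and any such $T$ form a spanning tree. For these trees, since $W>2\nu$,
$$d^r_X=g(T)-u(X)=4mW+\max\{u(Y):Y\in F,\ Y\cap T=\emptyset\}-u(X).\tag{4}$$
This is at most $4mW+2\nu<rW-2\nu$, so every optimal tree is of the second kind. The largest value of $u(X)$ for a given $T$ does not depend on $T$.

For $j=1,2$, let $\kappa_j(T)$ be the number of components of the spanning subgraph formed by the edges outside $T$ with $u\ge j$. By the greedy algorithm, the maximum in (4) equals $2\nu-\kappa_1(T)-\kappa_2(T)$. Let $\mathrm{cyc}(T)$ be the number of the disjoint cycles that $T$ meets. Let $\mathrm{full}(T)$ be the number of edges of $H$ whose four choice edges all lie in $T$. Then
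$$\kappa_2(T)=|V(H)|-\mathrm{cyc}(T)+4m,\qquad \kappa_1(T)=1+\mathrm{full}(T).$$
The first formula holds because deleting $j\ge1$ edges from a cycle leaves $j$ components. For the second, all $\alpha$- and $\gamma$-nodes lie in one component, and a pair $\{\beta_{ea},\beta_{eb}\}$ is separated from it exactly when its four choice edges are deleted.

The optimal value is therefore an easily computed constant plus $\min_T\{\mathrm{cyc}(T)-\mathrm{full}(T)\}$. Every $T$ meets a cycle of each color, so $\mathrm{cyc}(T)\ge k$. Also $\mathrm{full}(T)\le m$. Both bounds are attained exactly when $T$ consists of the choice edges of $m$ edges of $H$, one of each type, with $k$ endpoints in total. Thus the minimum is $k-m$ if and only if the answer is yes. Since $r=4m+1$, both lower bounds transfer. □

## 5 Solvability Status for an Arbitrary Budget

From now on $r$ is part of the input. Uniform matroids have unbounded branch-width, so that parameter alone cannot explain the results of [3, 26]. We use a more general notion of width.

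### 5.1 Matroids with a tree representation

A function $f$ on a lattice is *submodular* if $f(\sigma\wedge\sigma')+f(\sigma\vee\sigma')\le f(\sigma)+f(\sigma')$ for all $\sigma,\sigma'$.

**Definition 2** A *tree representation of width $k$* of a matroid consists of:

- a rooted tree with at most two children per node, in which the items are distinct leaves;
- for each node $t$, a lattice $D_t$ of at most $k$ labels, where $D_i=\{0<1\}$ for each item $i$;
- for each node $t$, a submodular function $f_t$ of the labels of $t$ and its children, with values in $\mathbb Z_{\ge0}\cup\{\infty\}$.

A labeling $\sigma\in\prod_tD_t$ *encodes* the set of items labeled $1$. We require that, for every $A\subseteq N$,
$$\rho(A)=\min\Big\{f(\sigma):=\sum_tf_t(\sigma)\ :\ \sigma\text{ encodes }A\Big\}.$$

**Theorem 5** *Fix $k$. Given a tree representation of width $k$, problem $r$-RRD can be solved for any $r$ with $n^{O(k)}$ operations per node of the tree.*

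**Proof.** By Theorem 1a it suffices to solve RD. Adding a constant to all profits changes no regret, so assume that all $l_i$ are positive. Let $\theta_1<\dots<\theta_m$ be the distinct interval endpoints, where $m\le2n$, and put $\theta_0=0$. For a basis $X$ let $A_s=\{i:c^X_i\ge\theta_s\}$, so that $A_1\supseteq\dots\supseteq A_m$. Proposition 1 and the greedy algorithm give
$$d_X=\sum_{s=1}^m(\theta_s-\theta_{s-1})\,\rho(A_s)-l(X).$$

We first show that optimal labelings for these sets can be chosen to form a chain $\sigma^1\ge\dots\ge\sigma^m$. This is the monotonicity argument of Topkis [25]. Let $\sigma^s$ be optimal for $A_s$ and $\sigma'$ for $A_{s+1}$. Then $\sigma^s\vee\sigma'$ encodes $A_s$, so $f(\sigma^s\vee\sigma')\ge f(\sigma^s)$. Submodularity gives $f(\sigma^s\wedge\sigma')\le f(\sigma')$. As $\sigma^s\wedge\sigma'$ encodes $A_{s+1}$, it can serve as $\sigma^{s+1}$.

Hence RD is the problem of minimizing
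$$\sum_t\sum_{s=1}^m(\theta_s-\theta_{s-1})f_t(\sigma^s)-l(X)\tag{5}$$
jointly over bases $X$ and chains in which $\sigma^s$ encodes $A_s$. Call $(\sigma^1_t,\dots,\sigma^m_t)$ the *trajectory* of node $t$. A trajectory is nonincreasing, so it is determined by how often each label occurs in it. A node therefore has at most $(2n+1)^k$ possible trajectories. The trajectory of an item depends only on whether the item is in $X$. The term of (5) belonging to $t$ depends only on the trajectories of $t$ and its children.

It remains to enforce that $X$ is a basis. For $a\in D_t$, consider the labelings of the subtree of $t$ that give $t$ the label $a$ and encode the part of $X$ in that subtree. Let $\tau_t(a)$ be their minimum cost within the subtree, replaced by $n$ if it exceeds $n$. Since costs are nonnegative, the table $\tau_t$ of an inner node is determined by the tables of its children. There are at most $(n+1)^k$ tables. At the root, $\min_a\tau_t(a)=\rho(X)$.

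Define the *state* of $t$ to be its trajectory, its table, and the number of chosen items in its subtree. Working upward from the leaves, compute for every state the least contribution of the subtree to (5). An item has two options, chosen or not. At any other node, try all combinations of states of its children with a trajectory of the node. Each combination determines the new state and the added cost. At the root, take the cheapest state with $|X|=\rho(X)=p$. Each node has $n^{O(k)}$ states and combinations. □

We apply this theorem to two families.

A *network* is a digraph with nonnegative integer arc capacities and a nonnegative integer exit capacity $e_v$ at each node $v$. Each item $i$ is placed at a node $\pi(i)$. A set of items is independent in the *flow matroid* of the network if one unit from each item can be routed to the exits simultaneously. These matroids are gammoids.

A single node gives a uniform matroid, and a network without arcs gives a partition matroid. A tree directed toward its root gives selection under cardinality bounds on a laminar family. This includes choosing the on-time jobs among unit-time jobs with deadlines on one machine.

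**Proposition 3** *Fix an integer $b\geq 1$ and a prime power $q$. A tree representation of bounded width can be computed in polynomial time for*

*a. flow matroids of networks of tree-width at most $b$, and*

*b. matroids of branch-width at most $b$ given by a matrix over $\mathrm{GF}(q)$.*

**Proof.** a. By the max-flow min-cut theorem,
$$\rho(A)=\min_{U}\Big\{\mathrm{cap}(\delta^+(U))+e(U)+|\{i\in A:\pi(i)\notin U\}|\Big\},\tag{6}$$
where $U$ ranges over sets of nodes. Compute a tree decomposition of width at most $b$ [6] and root it. By duplicating bags, attach each item $i$ as a leaf below a bag containing $\pi(i)$, with at most two children per node.

The labels of a bag are its subsets. Charge $\infty$ when adjacent bags disagree on a common node. This charge is submodular, since the agreeing pairs form a sublattice. The agreeing labelings of the bags correspond exactly to the sets $U$.

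Each arc, node or item contributes to (6) a nonnegative multiple of $x$ or of $x(1-y)$, where $x,y$ are 0–1 variables. Such terms are submodular. Assign each term to one tree node whose function has access to its variables. The resulting width is at most $2^{b+1}$.

b. We use boundary subspaces, as in [15]. Compute a branch decomposition of width at most $b$ [16], and root it by subdividing an edge. Let $N_t$ be the set of items below $t$, and put
$$B_t=\mathrm{span}(N_t)\cap\mathrm{span}(N\setminus N_t).$$
Then $\dim B_t\le b$, and $B_t=\{0\}$ at the root.

The label of an inner node is a subspace $V_t$ of $B_t$, so there are at most $q^{b^2}$ labels. For an item, let $V_i$ be the span of its column if its label is $1$, and $\{0\}$ otherwise. Put $f_i=0$. For an inner node $t$ with children $x,y$, put
$$f_t=\dim(V_t+V_x+V_y)-\dim V_t.$$
The sum of three subspaces commutes with componentwise joins, and the sum of componentwise meets is contained in the intersection of the two sums. As dimension is modular, $f_t$ is submodular.

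Let the labeling encode $A$, and put $L_t=\mathrm{span}(A\cap N_t)$. We have
$$\dim(L_t+V_t)\le\dim(V_t+V_x+V_y)+\sum_{z\in\{x,y\}}\big(\dim(L_z+V_z)-\dim V_z\big).$$
By induction, the cost of the subtree of $t$ is at least $\dim(L_t+V_t)-\dim V_t$. At the root this bound is $\rho(A)$.

To attain it, choose $V_t=L_t\cap B_t$ at inner nodes. Then $L_t\cap B_t\subseteq V_t\subseteq L_t$ at all nodes, which implies $L_x\cap L_y=V_x\cap V_y$. Moreover $V_t\subseteq V_x+V_y$. Indeed, if $\xi=\xi_x+\xi_y\in V_t$ with $\xi_x\in L_x$ and $\xi_y\in L_y$, then $\xi_x=\xi-\xi_y\in B_x$, and likewise $\xi_y\in B_y$. These two facts give
$$\dim L_t-\dim V_t=f_t+(\dim L_x-\dim V_x)+(\dim L_y-\dim V_y).$$
Summing over the inner nodes shows that the total cost is $\rho(A)$. □

### 5.2 Planar instances and the dichotomy

Stable sets were used in [20] to prove hardness of RD for spanning trees of general graphs. We need a planar construction that also applies to bicircular matroids.

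In the *bicircular matroid* of a graph, an edge set is independent if its edges can be assigned to distinct endpoints. The rank of an edge set is the number of nodes minus the number of acyclic components of the spanning subgraph it forms.

**Proposition 4** *RD is NP-hard for the graphic matroids and for the bicircular matroids of connected planar graphs, even if all intervals are $[0,1]$.*

**Proof.** Maximum stable set is NP-hard on connected planar graphs [10]. Let $H$ be such a graph, embedded in the plane and with at least one edge.

Replace each edge $e=ab$ by three paths $a,e_j,b$ for $j=1,2,3$, drawn side by side. Place a new node in each face of $H$. Link $e_2$ to $e_1$ and to $e_3$, and link $e_1$ and $e_3$ to the face nodes on their respective sides. Each link consists of four parallel edges. The resulting graph $G=(V,N)$ is planar. The links follow a subdivision of the dual of $H$, so they connect all the new nodes.

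In either matroid, Proposition 1 gives $d_X=\rho(N\setminus X)$. A basis contains at most two edges of any link. Hence all new nodes lie in one component of $(V,N\setminus X)$, and this component contains a cycle. Each node of $H$ either belongs to this component or is isolated. If $I(X)$ is the set of isolated nodes, then
$$d_X=|V|-1-|I(X)|\quad\text{(graphic)},\qquad d_X=|V|-|I(X)|\quad\text{(bicircular)}.$$

The set $I(X)$ is stable in $H$. Otherwise $X$ would contain the six edges of a $K_{2,3}$, which are dependent in both matroids. Conversely, the edges of $G$ incident with a stable set of $H$ form disjoint stars, and so extend to a basis of either matroid. Thus $\max_X|I(X)|$ is the size of a maximum stable set of $H$. □

In the next statement, directions, loops and parallel copies are ignored when deciding whether a graph or network belongs to a class.

**Theorem 6** *Let $r$ be part of the input.*

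*a. Let $\mathcal G$ be a minor-closed class of graphs. Consider $r$-RRD for spanning trees of graphs in $\mathcal G$, or for flow matroids of networks in $\mathcal G$. Each problem is polynomially solvable if $\mathcal G$ excludes some planar graph, and strongly NP-hard otherwise.*

*b. Let $\mathcal M$ be a minor-closed class of matroids representable over a fixed finite field, with instances given by matrices over that field. Then $r$-RRD over $\mathcal M$ is polynomially solvable if $\mathcal M$ excludes the graphic matroid of some planar graph, and strongly NP-hard otherwise.*

*The same statements hold for RD.*

**Proof.** Graphs that exclude a fixed planar minor have bounded tree-width [24]. Their graphic matroids are therefore binary matroids of bounded branch-width. Matroids representable over a fixed finite field that exclude a fixed planar graphic minor have bounded branch-width [11]. The polynomial cases now follow from Proposition 3 and Theorem 5.

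For hardness, take $r=n$. Graphic matroids are represented over every field by signed incidence matrices. So Proposition 4 settles spanning trees and part b.

For flow matroids, take a planar graph $G$, subdivide each edge, and place an item at each subdividing node. Direct both halves of the edge away from that node, with capacity $1$. Give the original nodes exit capacity $1$ and the others exit capacity $0$. This network is planar, and its flow matroid is the bicircular matroid of $G$. Proposition 4 applies again. □

## 6 Conclusions

The budget in [26] was introduced to make minmax regret less conservative. We have shown that a fixed budget also makes it polynomially solvable over every matroid, with an exponent that is nearly optimal in the oracle model. For arbitrary budgets, the restricted and unrestricted problems are polynomially equivalent over any class of matroids. In the three minor-closed settings of Theorem 6, both are tractable exactly when a planar graph is excluded, unless P = NP.

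Our results concern the one-sided deviations of Definition 1. The exact query exponent, which lies between $r-1$ and $r+2$, remains open. So does a classification of all minor-closed classes of matroids.

## References

[1] H. Aissi, C. Bazgan, D. Vanderpooten. Complexity of the min-max (regret) versions of min cut problems. *Discrete Optim.* 5, 2008.

[2] I.D. Aron, P. Van Hentenryck. On the complexity of the robust spanning tree problem with interval data. *Oper. Res. Lett.* 32, 2004.

[3] I. Averbakh. On the complexity of a class of combinatorial optimization problems with uncertainty. *Math. Program.* 90, 2001.

[4] I. Averbakh, V. Lebedev. Interval data minmax regret network optimization problems. *Discrete Appl. Math.* 138, 2004.

[5] D. Bertsimas, M. Sim. Robust discrete optimization and network flows. *Math. Program.* 98, 2003.

[6] H.L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25, 1996.

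[7] E. Conde. An improved algorithm for selecting $p$ items with uncertain returns according to the minmax-regret criterion. *Math. Program.* 100, 2004.

[8] B. Escoffier, J. Monnot, O. Spanjaard. Some tractable instances of interval data minmax regret problems: bounded distance from triviality. Cahier du LAMSADE 265, 2007.

[9] M.R. Fellows, D. Hermelin, F. Rosamond, S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoret. Comput. Sci.* 410, 2009.

[10] M.R. Garey, D.S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.

[11] J. Geelen, B. Gerards, G. Whittle. Excluding a planar graph from GF($q$)-representable matroids. *J. Combin. Theory Ser. B* 97, 2007.

[12] I.M. Gelfand, R.M. Goresky, R.D. MacPherson, V.V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Adv. Math.* 63, 1987.

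[13] M. Goerigk, M. Hartisch. Combinatorial optimization problems with balanced regret. arXiv:2111.12470, 2021.

[14] F. Gul, E. Stacchetti. Walrasian equilibrium with gross substitutes. *J. Econom. Theory* 87, 1999.

[15] P. Hliněný. Branch-width, parse trees, and monadic second-order logic for matroids. *J. Combin. Theory Ser. B* 96, 2006.

[16] P. Hliněný, S. Oum. Finding branch-decompositions and rank-decompositions. *SIAM J. Comput.* 38, 2008.

[17] P.M. Jensen, B. Korte. Complexity of matroid property algorithms. *SIAM J. Comput.* 11, 1982.

[18] A. Kasperski, P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inform. Process. Lett.* 97, 2006.

[19] A. Kasperski, P. Zieliński. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935, 2026.

[20] P.-H. Lee, M.-T. Tsai, H.-L. Wang. On the complexity of finding 1-center spanning trees. *Proc. WADS*, 2025.

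[21] D. Marx. Can you beat treewidth? *Theory Comput.* 6, 2010.

[22] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[23] J. Oxley. *Matroid Theory*, second edition. Oxford University Press, 2011.

[24] N. Robertson, P.D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.

[25] D.M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26, 1978.

[26] H. Yaman, O.E. Karaşan, M.Ç. Pınar. Restricted robust optimization for maximization over uniform matroid with interval data uncertainty. Bilkent University, 2004, revised 2005. Journal version in *Math. Program.* 110, 2007.
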